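# Weak Linearization of the Diminishing-Stepsize Extragradient Method for Solvable Lipschitz Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanh showed that the extragradient method with non-summable diminishing stepsizes can circle around the solution of a planar monotone variational inequality. We prove that, in the weak topology, rotation is the only way in which the method can fail. For every solvable variational inequality with a monotone Lipschitz operator in a real Hilbert space, the iterates differ by a weakly null sequence from an orbit of a linear orthogonal group centred at a solution. No compactness is assumed. This determines the possible sets of weak cluster points. The same representation holds for every nonexpansive self-mapping of a closed convex subset of a Hilbert space that has a fixed point. Hence the weak ω-limit sets of such a mapping are always invariant, and its ergodic averages along the squares and along the primes converge weakly.

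**Mathematics Subject Classification (2020).** 47J20, 47H20, 47H25, 65K15.

**Key Words.** Variational inequality, extragradient method, weak cluster point, orthogonal group, nonlinear ergodic theorem.

## 1 Introduction

Let $K$ be a closed convex subset of a real Hilbert space $H$. Korpelevich's extragradient method [1] for the variational inequality (VI) given by $F:K\to H$ computes

$$\bar u^k=P_K(u^k-\alpha_kF(u^k)),\qquad u^{k+1}=P_K(u^k-\alpha_kF(\bar u^k)).\tag{1}$$

To avoid using the Lipschitz constant of $F$, Khanh [2] chose positive stepsizes with

$$\sum_{k=0}^\infty\alpha_k=\infty,\qquad \lim_{k\to\infty}\alpha_k=0.\tag{2}$$

He proved norm convergence for solvable problems with a Lipschitz, strongly pseudomonotone operator. He also showed that monotonicity does not suffice. For $F(u)=(-u_2,u_1)$ and $\alpha_k=1/(k+1)$, the cluster points fill a circle [2, Example 4.3]. Since the method is posed in Hilbert space, one may ask what can replace this circle there. *Which sets occur as the set of weak cluster points of (1)–(2) for a monotone VI? Can a nonlinear operator produce a set that no linear operator produces?*

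For square-summable stepsizes, schemes of this kind follow a semigroup of nonlinear contractions (see the survey [3]), and the closest earlier results belong to that theory. Dafermos and Slemrod [4] proved that such a semigroup acts by affine isometries on the closed convex hull of the *norm* cluster points of an orbit. This describes relatively compact orbits, but a bounded orbit may have no norm cluster point. Without compactness, Baillon's theorem [5] and its extensions [6, 7, 8] give weak convergence of averages. Bruck [7] studied the set of *weak* cluster points of the iterates of a nonexpansive mapping and gave conditions under which it is invariant. The obstacle is that nonexpansive mappings need not be weakly continuous. For *linear* contractions this obstacle is absent, and Foguel [9] split every orbit into a unitary orbit and a weakly null one.

We show that this splitting survives in the nonlinear case. If $F$ is monotone and Lipschitz and the VI has a solution, then

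$$u^k-c-e^{-\tau_kA}a\rightharpoonup0,\qquad \tau_k:=\alpha_0+\dots+\alpha_{k-1},\tag{3}$$

where $c$ is a solution, $A$ is a bounded skew-symmetric linear operator on a closed subspace $V$, and $a\in V$. For square-summable stepsizes, every choice of $c$, $A$ and $a$ occurs. So nonlinear problems have exactly the same weak cluster sets as affine skew-symmetric ones.

The proof rests on a theorem about curves, which also applies to nonexpansive mappings and semigroups with a fixed point. For these it extends the isometric action of [4] to weak cluster points, and it shows that the invariance studied in [7] needs no additional condition. It also gives ergodic theorems along sequences of density zero, which the strongly regular summation methods of [6, 7] do not cover. To our knowledge, these results are new.

Section 2 fixes notation and lists the standard facts we use. Section 3 proves the theorem about curves, and Section 4 derives (3). Section 5 describes the cluster sets, tests the hypotheses, and treats nonexpansive mappings.

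## 2 Preliminaries

Throughout, $K\subset H$ is nonempty, closed and convex, $P_K$ is the metric projection, and $\rightharpoonup$ denotes weak convergence. The normal cone at $u\in K$ is
$$N_K(u)=\{n\in H:\langle n,v-u\rangle\le0\ \ \forall v\in K\}.$$
The mapping $P_K$ is nonexpansive, and $u-P_K(u)\in N_K(P_K(u))$ for every $u\in H$.

The set $\mathrm{Sol}(K,F)$ consists of the points $p\in K$ with

$$\langle F(p),v-p\rangle\ge0\quad\forall v\in K.\tag{4}$$

The operator $F$ is *monotone* if $\langle F(u)-F(v),u-v\rangle\ge0$ for all $u,v\in K$. It is *pseudomonotone* if $\langle F(u),v-u\rangle\ge0$ implies $\langle F(v),v-u\rangle\ge0$.

**Proposition 2.1** (Minty) *Let $F$ be continuous, $w\in K$ and $g\in H$. If $\langle F(v)-g,v-w\rangle\ge0$ for all $v\in K$, then $\langle F(w)-g,v-w\rangle\ge0$ for all $v\in K$.*

To see this, replace $v$ by $w+\lambda(v-w)$, divide by $\lambda$, and let $\lambda\downarrow0$.

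Let $\mathbb G$ be $\mathbb Z$ or $\mathbb R$, and put $\mathbb G_+=\mathbb G\cap[0,\infty)$. A *weak cluster point* of $x:\mathbb G_+\to H$ is a weak limit of a sequence $x(t_n)$ with $t_n\to\infty$. An *orthogonal group* on a real Hilbert space is a strongly continuous group $\{U(t)\}_{t\in\mathbb G}$ of linear isometries. The following facts are classical (see [10, 11]).

**Proposition 2.2**

(a) *For an orthogonal group $U$, the Cesàro means of $U(t)v$ converge in norm to the projection of $v$ onto the space of fixed vectors.*

(b) *If $\mathbb G=\mathbb R$, the operator $Av=\lim_{h\downarrow0}(v-U(h)v)/h$ is closed and skew-symmetric. Its domain contains every vector $\int_0^hU(r)v\,dr$. If $A$ is bounded, then $U(t)=e^{-tA}$.*

(c) *Let $A$ be bounded, skew-symmetric and injective, and let $V_1$ be the closed span of its two-dimensional invariant subspaces. If $v\in V_1$, the orbit $\{e^{-tA}v\}$ is relatively compact. If $v\perp V_1$, then $e^{-s_nA}v\rightharpoonup0$ for some $s_n\to\infty$.*

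(d) *Let $\kappa:\mathbb G\to\mathbb R$ be continuous, even and positive definite. Then $\kappa(h)=\langle S(h)e,e\rangle$ for an orthogonal group $S$ on a separable Hilbert space $E$ and a vector $e$ whose orbit has dense span in $E$.*

## 3 Weak Linearization of Curves

In this section all times belong to $\mathbb G$. Continuity assumptions are vacuous when $\mathbb G=\mathbb Z$.

**Theorem 3.1** *Let $x:\mathbb G_+\to H$ be bounded and uniformly continuous. Suppose that*

$$\langle x(s+h),x(t+h)\rangle\ge\langle x(s),x(t)\rangle-\varepsilon(s)\qquad(t\ge s\ge0,\ h\ge0),\tag{5}$$

*where $\varepsilon(s)\to0$ as $s\to\infty$. Let $W$ be the set of weak cluster points of $x$. Then there are an orthogonal group $U$ on $\overline{\mathrm{span}}\,W$ and a vector $b\in\overline{\mathrm{span}}\,W$ such that $x(t)-U(t)b\rightharpoonup0$ as $t\to\infty$.*

We study the weak limits of the translates of $x$, and call such a limit rigid if its inner products with all the others are constant in time. If $\langle x(s),x(s+h)\rangle$ converges uniformly in $h\ge0$, as it does for orbits of odd nonexpansive mappings (compare [6]), then every limit is plainly rigid. Under the one-sided condition (5), we first construct some rigid limits, then linearize $x$ on their span, and finally show that this span contains $W$.

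**Proof.** We may replace $H$ by the closed span of the values of $x$, which is separable. Put $x(t)=x(0)$ for $t<0$. We shall repeatedly use the following fact. If a bounded real function satisfies $f(s+h)\ge f(s)-\varepsilon(s)$ for all $s,h\ge0$, then it has a limit at $+\infty$, and this limit is at least $f(s)-\varepsilon(s)$ for every $s$.

*Step 1: Limit curves.* Consider the mappings $\mathbb G\to H$ that obey the same norm bound and the same modulus of continuity as $x$. With the topology of pointwise weak convergence, they form a compact metrizable space. Let $\mathcal Y$ be the set of all limits of sequences $x(t_n+\cdot)$ with $t_n\to\infty$. Then $\mathcal Y$ is nonempty, compact and invariant under translations of time, and $W=\{y(0):y\in\mathcal Y\}$.

Letting $t\to\infty$ in (5) along a sequence that defines $y\in\mathcal Y$, we obtain

$$\langle x(s+h),y(h)\rangle\ge\langle x(s),y(0)\rangle-\varepsilon(s)\qquad(s,h\ge0).\tag{6}$$

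Now let $s\to\infty$ along a sequence that defines $z\in\mathcal Y$. By translation invariance,

$$h\mapsto\langle y(h),z(h)\rangle\ \text{ is nondecreasing on }\mathbb G\text{ for all }y,z\in\mathcal Y.\tag{7}$$

By (5), the limit $\kappa(h)=\lim_{s\to\infty}\langle x(s+h),x(s)\rangle$ exists for every $h$. The function $\kappa$ is even and continuous. For finite sums,

$$\sum_{i,j}\lambda_i\lambda_j\kappa(h_i-h_j)=\lim_{s\to\infty}\Big\|\sum_i\lambda_ix(s+h_i)\Big\|^2\ge\Big\|\sum_i\lambda_iy(h_i)\Big\|^2\qquad(y\in\mathcal Y),$$

because the norm is weakly lower semicontinuous. In particular, $\kappa$ is positive definite. Take $E,S,e$ from Proposition 2.2(d). The left-hand side above equals $\|\sum_i\lambda_iS(h_i)e\|^2$. So for each $y\in\mathcal Y$ there is a linear operator $J_y:E\to H$ with

$$\|J_y\|\le1,\qquad y(h)=J_yS(h)e\quad(h\in\mathbb G).\tag{8}$$

*Step 2: Construction of rigid curves.* Let $\mathcal R$ be the set of $y\in\mathcal Y$ such that $\langle y(h),z(h)\rangle$ is constant in $h$ for every $z\in\mathcal Y$. This set is closed and translation invariant.

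Suppose that $t_n\to\infty$ and $S(t_n)\to Z$ in the weak operator topology. Since $E$ is separable, every sequence tending to $\infty$ has a subsequence of this kind. Then $S(-t_n)\to Z^*$. Both $Z$ and $Z^*$ commute with $S$ and with every bounded operator that commutes with $S$. In particular, $Z$ is normal, so

$$\ker Z^2=\ker Z=\ker Z^*.\tag{9}$$

We claim that

$$\text{for every }y\in\mathcal Y,\text{ the curve }\ y_+(h):=J_yS(h)Ze\ \text{ belongs to }\mathcal R.\tag{10}$$

Fix $y,z\in\mathcal Y$ and put $z_-(h)=J_zS(h)Z^*e$. By (8),
$$y(h+t_n)\rightharpoonup y_+(h),\qquad z(h-t_n)\rightharpoonup z_-(h).$$
Hence $y_+,z_-\in\mathcal Y$. The operators $B_h=S(-h)J_z^*J_yS(h)$ have norm at most one and satisfy

$$\langle B_hS(r)e,S(r')e\rangle=\langle y(r+h),z(r'+h)\rangle.$$

By (7), they have weak operator limits $B_{\pm\infty}$ as $h\to\pm\infty$. These limits commute with $S$, because $S(-r)B_hS(r)=B_{h+r}$. Therefore $D=B_{+\infty}-B_{-\infty}$ commutes with $Z$. For $f,g\in E$,

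$$\langle Df,g\rangle=\lim_{h\to\infty}\Big[\langle J_yS(h)f,J_zS(h)g\rangle-\langle J_yS(-h)f,J_zS(-h)g\rangle\Big].\tag{11}$$

Fix $r\in\mathbb G$ and $h\ge0$. If $t_m-t_n-2h\ge0$, we may add this number to both time arguments and use (7) to get

$$\langle y(h+t_n),z(r+h-t_m)\rangle\le\langle y(-h+t_m),z(r-h-t_n)\rangle.$$

Let first $m\to\infty$ and then $n\to\infty$. In each passage only one factor of each inner product varies, so weak convergence suffices. We obtain

$$\langle y_+(h),z_-(r+h)\rangle\le\langle y_+(-h),z_-(r-h)\rangle.$$

The reverse inequality holds by (7). Thus (11) gives $\langle DZe,S(r)Z^*e\rangle=0$, that is, $\langle Z^2De,S(r)e\rangle=0$. As $r$ is arbitrary, $Z^2De=0$. By (9), $DZe=ZDe=0$.

Now (11), with $f=Ze$ and $g=e$, shows that the nondecreasing function $\langle y_+(h),z(h)\rangle$ has equal limits at $\pm\infty$. It is therefore constant. Since $z$ was arbitrary, (10) follows.

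*Step 3: Linearization on the span of the rigid curves.* Put $V_0=\overline{\mathrm{span}}\{y(0):y\in\mathcal R\}$ and $P=P_{V_0}$. Inner products of curves in $\mathcal R$ are constant, so the rule
$$U(h)y(0)=y(h)\qquad(y\in\mathcal R)$$
extends to a well-defined linear isometry of $V_0$. Translation invariance of $\mathcal R$ gives the group law, and continuity of the curves gives strong continuity. For $z\in\mathcal Y$ and $y\in\mathcal R$ we have $\langle z(h),U(h)y(0)\rangle=\langle z(0),y(0)\rangle$. Hence

$$Pz(h)=U(h)Pz(0)\qquad(z\in\mathcal Y).\tag{12}$$

Define continuous functions on the compact set $\mathcal R$ by
$$\varphi_s(y)=\langle x(s),y(s)\rangle=\langle U(-s)Px(s),y(0)\rangle.$$
Applying (6) to $y(s+\cdot)$ gives $\varphi_{s+h}\ge\varphi_s-\varepsilon(s)$, so $\varphi_s$ converges pointwise. Since $x$ is bounded, there is $b\in V_0$ with

$$U(-s)Px(s)\rightharpoonup b.\tag{13}$$

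The pointwise limit is therefore the continuous function $\varphi(y)=\langle b,y(0)\rangle$.

The argument of Dini's theorem shows that the convergence is uniform. Indeed, $\varphi_s\le\varphi+\varepsilon(s)$. Given $\eta>0$ and $y\in\mathcal R$, choose $s_y$ with $\varepsilon(s_y)<\eta$ and $\varphi_{s_y}(y)>\varphi(y)-\eta$. The last inequality persists on a neighbourhood of $y$, and there $\varphi_s>\varphi-2\eta$ for all $s\ge s_y$. Finitely many such neighbourhoods cover $\mathcal R$.

For fixed $y\in\mathcal R$, uniform convergence allows us to evaluate $\varphi_s-\varphi$ at the moving point $y(\cdot-s)$. This gives $\langle x(s)-U(s)b,y(0)\rangle\to0$. Consequently,

$$Px(s)-U(s)b\rightharpoonup0.\tag{14}$$

*Step 4: The inclusion $W\subset V_0$.* Let $y\in\mathcal Y$ be the limit of $x(t_n+\cdot)$. After passing to a subsequence, $S(t_n)\to Z$ as in Step 2. Let $Q$ be the orthogonal projection of $E$ onto $\ker Z$. It commutes with $S$, and $QZ^*=0$.

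By (10), the operator $J=(I-P)J_y$ vanishes on every vector $ZS(h)e$. Hence it vanishes on the closure of the range of $Z$, which is $(\ker Z)^\perp$ by (9). Thus $J=JQ$. Together with (8) and (12), this gives

$$y(s-t)=U(s-t)Py(0)+JS(s)QS(-t)e.$$

For $s\ge t\ge0$, inequality (6) now yields

$$\begin{aligned}\langle x(t),y(0)\rangle-\varepsilon(t)&\le\langle x(s),y(s-t)\rangle\\&=\langle U(-s)Px(s),U(-t)Py(0)\rangle+\langle S(-s)J^*x(s),QS(-t)e\rangle.\end{aligned}$$

Let $s\to\infty$ along a sequence, independent of $t$, on which the bounded vectors $S(-s)J^*x(s)$ converge weakly to some $f\in E$. By (13),

$$\langle x(t),y(0)\rangle-\varepsilon(t)\le\langle U(t)b,Py(0)\rangle+\langle f,QS(-t)e\rangle\qquad(t\ge0).$$

Put $t=t_n$ and let $n\to\infty$. We have $x(t_n)\rightharpoonup y(0)$, and so $U(t_n)b\rightharpoonup Py(0)$ by (14). Also $QS(-t_n)e\rightharpoonup QZ^*e=0$. It follows that
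$$\|y(0)\|^2\le\|Py(0)\|^2,$$
which means $y(0)\in V_0$.

Thus $V_0=\overline{\mathrm{span}}\,W$, and $(I-P)x(t)\rightharpoonup0$. Adding this relation to (14) completes the proof. $\Box$

We shall use the theorem in a metric form. Curves satisfying (15) below are almost nonexpansive in the terminology of Djafari Rouhani [8].

**Corollary 3.2** *Let $x:\mathbb G_+\to H$ be uniformly continuous, and let $\|x(t)-p\|$ have a finite limit for some $p\in H$. Suppose that*

$$\|x(s+h)-x(t+h)\|^2\le\|x(s)-x(t)\|^2+\delta(s)\qquad(t\ge s\ge0,\ h\ge0),\tag{15}$$

*where $\delta(s)\to0$. Let $W$ be the set of weak cluster points of $x$. Then there are a point $c\in\overline{\mathrm{conv}}\,W$, an orthogonal group $U$ on $V=\overline{\mathrm{span}}(W-c)$ with no nonzero fixed vector, and $a\in V$ such that*

$$x(t)-c-U(t)a\rightharpoonup0.$$

*Moreover, $\|x(t)-c\|$ converges. If $t_n\to\infty$ and $x(t_n)\rightharpoonup w$, then*

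$$x(t_n+h)\rightharpoonup c+U(h)(w-c)\qquad(h\in\mathbb G).\tag{16}$$

*In particular, $U(h)(W-c)=W-c$.*

**Proof.** Assume $p=0$. Expanding (15) gives (5), where $\varepsilon(s)$ is $\delta(s)/2$ plus the oscillation of $\|x\|^2$ on $[s,\infty)$. Take $U$ and $b$ from Theorem 3.1. Let $c$ be the projection of $b$ onto the fixed vectors of $U$, and put $a=b-c$.

If $x(t_n)\rightharpoonup w$, then $U(t_n)b\rightharpoonup w$. This proves (16), and it shows that $w-c$ is orthogonal to all fixed vectors. Since $W$ is invariant under $U$, Proposition 2.2(a) gives $c\in\overline{\mathrm{conv}}\,W$.

The space $V$ is invariant and contains no nonzero fixed vector, and $\overline{\mathrm{span}}\,W=\mathbb Rc\oplus V$. As $a\perp c$, we have $a\in V$, so we may restrict $U$ to $V$. Finally, $\langle x(t),c\rangle\to\|c\|^2$, and hence $\|x(t)-c\|$ converges. $\Box$

## 4 The Extragradient Method for Monotone Variational Inequalities

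We now return to (1). The stopping test of [2] can be ignored, because the sequence is constant from any index at which $\bar u^k=u^k$.

**Theorem 4.1** *Let $F:K\to H$ be monotone and Lipschitz continuous with constant $L$, and let $\mathrm{Sol}(K,F)\ne\emptyset$. Let $\{u^k\}$ be generated by (1) from $u^0\in K$, with positive stepsizes satisfying (2). Denote its set of weak cluster points by $W$, and put $C=\overline{\mathrm{conv}}\,W$.*

*Then there are a solution $c\in C$, an injective skew-symmetric linear operator $A$ on $V=\overline{\mathrm{span}}(W-c)$ with $\|A\|\le L$, and a vector $a\in V$ such that*

$$u^k-c-e^{-\tau_kA}a\rightharpoonup0.$$

*The set $W-c$ is invariant under $e^{-tA}$ for all $t\in\mathbb R$, and*

$$P_VF(w)=A(w-c)\qquad\forall w\in C.\tag{17}$$

*If $\sum_k\alpha_k^2=\infty$, then $V=\{0\}$, so that $u^k\rightharpoonup c$.*

**Proof.** For each solution $p$, Korpelevich's estimate (see the proof of [2, Theorem 3.2], with $\gamma=0$) reads

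$$\|u^{k+1}-p\|^2\le\|u^k-p\|^2-(1-\alpha_k^2L^2)\|u^k-\bar u^k\|^2.$$

Since $\alpha_k\to0$, it follows that

$$\lim_{k\to\infty}\|u^k-p\|\ \text{ exists},\qquad\sum_k\|u^k-\bar u^k\|^2<\infty.\tag{18}$$

In particular, $\|F(u^k)\|$ and $\|F(\bar u^k)\|$ are bounded by some $M$. Put

$$d^k=\frac{u^k-u^{k+1}}{\alpha_k},\qquad n^{k+1}=d^k-F(\bar u^k)\in N_K(u^{k+1}),\qquad g^{k+1}=F(u^{k+1})+n^{k+1}.$$

Because $P_K$ is nonexpansive,

$$\|d^k\|\le M,\qquad\|g^{k+1}-d^k\|\le L\|u^{k+1}-\bar u^k\|\le\alpha_kL^2\|u^k-\bar u^k\|.\tag{19}$$

Monotonicity of $F$ and the definition of $N_K$ give, for $j,k\ge1$ and $v\in K$,

$$\langle g^j-g^k,u^j-u^k\rangle\ge0,\qquad\langle g^k-F(v),u^k-v\rangle\ge0.\tag{20}$$

*Case 1: $\sum_k\alpha_k^2<\infty$.* Let $x:\mathbb R_+\to K$ be the piecewise affine curve with $x(\tau_k)=u^k$. Put $\alpha(t)=\alpha_k$ for $t\in[\tau_k,\tau_{k+1})$, so that
$$\int_0^\infty\alpha(t)\,dt=\sum_k\alpha_k^2<\infty.$$
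By (19), $x$ is Lipschitz, and on $(\tau_k,\tau_{k+1})$ we have

$$x(t)=u^{k+1}+O(\alpha(t)),\qquad-\dot x(t)=g^{k+1}+O(\alpha(t)).$$

In particular, $W$ is also the set of weak cluster points of $x$. All the vectors above are bounded. So (20) provides constants $M_1$ and $M_v$ such that, away from the nodes $\tau_k$,

$$\langle\dot x(s)-\dot x(t),x(s)-x(t)\rangle\le M_1\big(\alpha(s)+\alpha(t)\big),\tag{21}$$

$$\langle\dot x(t)+F(v),x(t)-v\rangle\le M_v\,\alpha(t)\qquad(v\in K).\tag{22}$$

Integrating (21) gives (15) with $\delta(s)=4M_1\int_s^\infty\alpha(t)\,dt$. By (18), Corollary 3.2 applies and yields $c,V,U,a$. Let $A$ be the operator of Proposition 2.2(b). It is injective, because $U$ has no nonzero fixed vector. It remains to prove that $c$ is a solution, that $\|A\|\le L$, and that (17) holds.

Translate the problem so that $c=0$. Let $x(t_n)\rightharpoonup w\in W$ with $t_n\to\infty$, and integrate (22) over $[t_n,t_n+h]$. Since $\|x(t)\|$ converges, (16) and dominated convergence give

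$$\langle w-U(h)w,v\rangle\le\int_0^h\langle F(v),v-U(r)w\rangle\,dr\qquad(v\in K,\ h>0).\tag{23}$$

Both sides are continuous and affine in $w$, so (23) holds for all $w\in C$.

Put $C_0=C\cap\operatorname{dom}A$. This is a convex subset of $K$ containing $0$. It is dense in $C$, because $h^{-1}\int_0^hU(r)w\,dr\in C_0$ for $w\in C$. For $w\in C_0$, divide (23) by $h$ and let $h\downarrow0$. As $\langle Aw,w\rangle=0$, we get $\langle F(v)-Aw,v-w\rangle\ge0$ for all $v\in K$. By Proposition 2.1,

$$\langle F(w)-Aw,v-w\rangle\ge0\qquad(w\in C_0,\ v\in K).\tag{24}$$

Taking $w=0$ shows that $c$ is a solution. For $w,w'\in C_0$, skew-symmetry gives

$$\langle F(w)-Aw,w'-w\rangle+\langle F(w')-Aw',w-w'\rangle=-\langle F(w)-F(w'),w-w'\rangle\le0.$$

By (24), both terms on the left vanish. Since $C_0$ contains $0$ and has dense span in $V$, we conclude that $F(w)-Aw\perp V$. This is (17) on $C_0$, and it implies
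$$\|A(w-w')\|\le L\|w-w'\|\qquad(w,w'\in C_0).$$

The set $C_0-C_0$ is convex and symmetric, so its positive multiples form a linear subspace, which is dense in $V$. The closed operator $A$ is bounded by $L$ on this subspace. It is therefore defined on all of $V$, with $\|A\|\le L$. Hence $U(t)=e^{-tA}$, and (17) extends to $C$ by continuity.

*Case 2: $\sum_k\alpha_k^2=\infty$.* Here we use the monotonicity of the residual, due to Cai, Oikonomou and Zheng [12] (see also [13]). We verify it for variable stepsizes. Fix $k\ge1$ with $\alpha:=\alpha_k\le1/L$, and write $u,v,w$ for $u^k,\bar u^k,u^{k+1}$. Put $m=(u-v)/\alpha-F(u)\in N_K(v)$. Then

$$\alpha g^k=u-v+\alpha(n^k-m),\qquad\alpha g^{k+1}=u-w+\alpha(F(w)-F(v)),$$
$$\alpha(F(u)-F(v))=w-v+\alpha(n^{k+1}-m).$$

Squaring the first two identities and using the third gives

$$\begin{aligned}\alpha^2\big(\|g^k\|^2-\|g^{k+1}\|^2\big)={}&\big[\|w-v\|^2-\alpha^2\|F(w)-F(v)\|^2\big]+\alpha^2\|n^k-m\|^2\\&+2\alpha\langle F(u)-F(w),u-w\rangle\\&+2\alpha\big[\langle n^k,u-v\rangle+\langle m,v-w\rangle+\langle n^{k+1},w-u\rangle\big].\end{aligned}$$

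All four terms on the right are nonnegative, so $\|g^k\|$ is eventually nonincreasing.

By (19), $\alpha_k\|g^{k+1}\|\le3\|u^k-\bar u^k\|$ for large $k$. Thus $\sum_k\alpha_k^2\|g^{k+1}\|^2<\infty$ by (18), which forces $g^k\to0$. By (20) and Proposition 2.1, every point of $W$ is then a solution. If $p,q\in W$, then $\langle u^k,p-q\rangle$ converges by (18), and hence $p=q$. So $W=\{c\}$ for a solution $c$, and all assertions hold with $V=\{0\}$. $\Box$

The representation has a converse.

**Theorem 4.2** *Let the positive stepsizes satisfy (2) and $\sum_k\alpha_k^2<\infty$. Let $c\in H$, let $A$ be a bounded skew-symmetric operator on a closed subspace $V\subset H$, and let $a\in V$. For $K=H$ and $F(u)=AP_V(u-c)$, there is a starting point for which*
$$\|u^k-c-e^{-\tau_kA}a\|\to0.$$

*Consequently, for these stepsizes, the weak cluster sets of (1) on solvable monotone Lipschitz VIs in $H$ are exactly the weak cluster sets of the curves $t\mapsto c+e^{-tA}a$.*

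**Proof.** The operator $F$ is monotone and Lipschitz, and $F(c)=0$. For $u^0\in c+V$,

$$e^{\tau_kA}(u^k-c)=G_{k-1}\cdots G_0(u^0-c),\qquad G_j=e^{\alpha_jA}(I-\alpha_jA+\alpha_j^2A^2).$$

Each $G_j$ is invertible, since
$$G_j^*G_j=G_jG_j^*=\big(\alpha_j^2A^2+\tfrac12I\big)^2+\tfrac34I.$$
Also $\|G_j-I\|=O(\alpha_j^2)$. Hence the products converge in norm to an invertible operator $G$, and we take $u^0=c+G^{-1}a$.

Since $\alpha_k\to0$, the sequence $e^{-\tau_kA}a$ and the curve $e^{-tA}a$ have the same weak cluster points. The last assertion now follows from Theorem 4.1. $\Box$

## 5 Further Analysis

We first determine when $W$ resembles the circle of [2, Example 4.3].

**Corollary 5.1** *In the setting of Theorem 4.1, the following are equivalent:*

(i) *$W$ is compact in norm;*

(ii) *all points of $W$ are at the same distance from $c$;*

(iii) *$V$ is the closed span of the two-dimensional invariant subspaces of $A$.*

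*If $W$ lies in a finite-dimensional affine subspace, it is a point or a torus. If that dimension is at most three, it is a point or a circle. Finally, $W$ contains a solution if and only if $A$ has no two-dimensional invariant subspace.*

**Proof.** Let $c=0$. Decompose $V=V_1\oplus V_2$ orthogonally, with $V_1$ as in Proposition 2.2(c), and write $w=w_1+w_2$ accordingly. The orbit of $a_1$ has compact closure, and this closure contains $w_1$ for every $w\in W$. In particular, $\|w_1\|=\|a_1\|$. Thus (iii) implies (i) and (ii).

Suppose $V_2\ne\{0\}$. Since $W$ has dense span in $V$, some $w\in W$ has $w_2\ne0$. Choose $s_n\to\infty$ such that $e^{-s_nA}w_2\rightharpoonup0$ and $e^{-s_nA}w_1$ converges. The points $e^{-s_nA}w\in W$ have norm $\|w\|$, and they converge weakly to a point of $W$ of norm $\|a_1\|<\|w\|$. So both (i) and (ii) fail.

If $\dim V<\infty$, then $W$ is the orbit of $a$ under the closure of $\{e^{-tA}\}$, a compact connected abelian matrix group. Hence $W$ is a point or a torus. Moreover, $\dim V$ is even, because $A$ is skew-symmetric and injective. This gives the assertion for dimension at most three.

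Let $p\in W$ be a solution. By (18), applied to $0$ and $p$, the functional $\langle\cdot,p\rangle$ is constant on $W$, hence on $C$. As $0,p\in C$, we get $p=0$. By the identity $\|w_1\|=\|a_1\|$ and Proposition 2.2(c), $0\in W$ if and only if $a_1=0$. This is equivalent to $V_1=\{0\}$, because the vectors $w_1$ have dense span in $V_1$. $\Box$

Norm cluster points always lie on a sphere about $c$, by (18). Weak cluster points can instead fill a convex set, as a classical construction from harmonic analysis shows.

**Example 5.2** There is a Cantor set $\Theta\subset\mathbb R$ on which every continuous unimodular function is a uniform limit of exponentials $\chi_t(\theta)=e^{-it\theta}$. Such a set is called a Kronecker set (see [14, Section 5.2]). Let $\sigma$ be a nonatomic probability measure on $\Theta$. Take $K=H=L^2(\sigma;\mathbb C)$, regarded as a real space, and
$$F(u)(\theta)=i\theta\,u(\theta).$$
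The only solution is $0$. Take $\alpha_k=1/(k+1)$, and choose $u^0$ by Theorem 4.2 with $c=0$ and $a=1$. We claim that

$$W=\{u\in H:|u|\le1\ \ \sigma\text{-almost everywhere}\}.$$

The right-hand side is weakly closed and contains every $\chi_t$, so it contains $W$.

For the converse, note that $\{\chi_t:|t|\le N\}$ is compact in the uniform norm for every $N$. On the other hand, no neighbourhood of $1$ among the continuous unimodular functions is relatively compact. So $\chi_{s_n}\to1$ uniformly for a sequence with $|s_n|\to\infty$. By conjugation we may assume $s_n\to+\infty$. Hence $W$ contains every $\chi_t$, and therefore every continuous unimodular function. Since $\sigma$ is nonatomic, these functions are weakly dense in the right-hand side.

Next we show that monotonicity cannot be weakened to pseudomonotonicity in Theorem 4.1.

**Example 5.3** Let $K$ be the closed unit disc in $\mathbb C=\mathbb R^2$, and let $F(u)=(2+\operatorname{Re}u)\,iu$. This operator is Lipschitz, and $F(0)=0$. It is pseudomonotone, being a positive function times a monotone operator. Take $u^0=1/2$ and $\alpha_k=1/(k+k_0)$ with $k_0\ge12$. As long as $|u^k|\le3/4$, the projections in (1) are inactive, and

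$$u^{k+1}=u^k-\alpha_kF(u^k)+O(\alpha_k^2),\qquad|u^{k+1}|^2=|u^k|^2+O(\alpha_k^2),$$

with absolute constants. For large $k_0$, induction shows that $|u^k|$ stays in $[1/4,3/4]$, and it converges to some $\rho>0$.

Every limit of translates of the interpolating curve therefore solves $\dot y=-F(y)$ on the circle $|y|=\rho$. Such a solution travels around the whole circle with the nonconstant speed $\rho(2+\operatorname{Re}y)$. If (3) held, every such limit would have the form $c+e^{-tA}a'$, which has constant speed. So (3) fails.

Finally, we apply Corollary 3.2 to nonexpansive mappings. The case $\mathbb G=\mathbb Z$ below covers the powers of a single mapping. The case $\mathbb G=\mathbb R$ covers the flow of any maximal monotone operator that has a zero.

**Theorem 5.4** *Let $\{T(t)\}_{t\in\mathbb G_+}$ be a semigroup of nonexpansive self-mappings of $K$ with continuous orbits and a common fixed point. Let $u\in K$, and let $W$ be the set of weak cluster points of $T(t)u$. Then there are a common fixed point $c$, an orthogonal group $U$ on $V=\overline{\mathrm{span}}(W-c)$, and $a\in V$ such that*

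$$T(t)u-c-U(t)a\rightharpoonup0.$$

*Moreover, $T(h)w=c+U(h)(w-c)$ for all $w\in\overline{\mathrm{conv}}\,W$ and $h\in\mathbb G_+$. In particular, each $T(h)$ maps $W$ isometrically onto itself.*

**Proof.** The curve $x(t)=T(t)u$ satisfies (15) with $\delta=0$. It is uniformly continuous, since $\|x(t+h)-x(t)\|\le\|x(h)-x(0)\|$. Its distance to a common fixed point is nonincreasing. Apply Corollary 3.2, and translate so that $c=0$.

For $v\in K$ we have $\|x(t+h)-T(h)v\|^2\le\|x(t)-v\|^2$. Since $\|x(t)\|$ converges, (16) gives

$$\|T(h)v\|^2-2\langle U(h)w,T(h)v\rangle\le\|v\|^2-2\langle w,v\rangle\qquad(w\in W).$$

This inequality is affine in $w$, so it holds on $\overline{\mathrm{conv}}\,W\subset K$. Taking $v=w$ gives $\|T(h)w-U(h)w\|^2\le0$. The case $w=0$ shows that $c$ is a common fixed point. $\Box$

Weak convergence cannot be replaced by norm convergence in Theorem 5.4, even if $V$ is enlarged. Genel and Lindenstrauss [15] constructed an averaged nonexpansive mapping $T$ with a fixed point and an orbit that does not converge in norm. For this orbit $\|T^{k+1}u-T^ku\|\to0$. The relation $\|T^ku-c-U(k)a\|\to0$ would then force $U(1)a=a$, and the orbit would converge in norm.

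**Corollary 5.5** *For positive integers $k_1<k_2<\cdots$, the following are equivalent:*

(i) *$N^{-1}\sum_{j=1}^Ne^{ik_j\theta}$ converges for every $\theta\in\mathbb R$;*

(ii) *$N^{-1}\sum_{j=1}^NT^{k_j}u$ converges weakly whenever $T$ is a nonexpansive self-mapping of a closed convex subset $K$ of a Hilbert space, $T$ has a fixed point, and $u\in K$.*

*In particular, (ii) holds for the squares and for the primes.*

**Proof.** Rotations of the plane show that (ii) implies (i). Assume (i). By the spectral theorem and dominated convergence, $N^{-1}\sum_{j\le N}U(k_j)a$ converges in norm for every orthogonal group $U$ and every vector $a$. Theorem 5.4 then gives (ii). The squares and the primes satisfy (i) by the classical results of Weyl and Vinogradov and the prime number theorem for arithmetic progressions (see [16]). $\Box$
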